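# A Short Proof of the Thresholds for Byzantine Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In byzantine stable matching, two sides of $k$ parties each must compute a stable matching although up to $t_L$ parties on one side and $t_R$ on the other are corrupted. For synchronous networks and complete strict preference lists, Constantinescu, Dufay, Ghinea and Wattenhofer determined when this is possible in three topologies, with and without unforgeable signatures.

We give a short proof of all six cases, for every $k\ge 2$ (for $k=1$ the problem is trivial). One gluing lemma yields all the impossibility results, and two protocols yield all the feasibility results. The only theorem used without proof is that of Gale and Shapley.

## 1 Introduction

Gale and Shapley [6] showed that two equally large groups, whose members rank the opposite group, can always be paired so that no two agents would both rather leave their partners for each other. When the agents are processes in a network, they have to find this pairing by exchanging messages, and a faulty agent can tell each neighbor something different.

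Constantinescu, Dufay, Ghinea and Wattenhofer [2] formalized this task as *byzantine stable matching* ($\mathsf{bSM}$). For sides $L,R$ of size $k\geq 2$ in a synchronous network, their main result says that $\mathsf{bSM}$ is solvable exactly under the following conditions.

| Network | Without signatures | With signatures |
|---|---|---|
| Fully-connected | $\min(t_L,t_R)<k/3$ | always |
| One-sided | $\min(t_L,t_R)<k/3$ and $t_R<k/2$ | $t_R<k$ or $t_L<k/3$ |
| Bipartite | $\min(t_L,t_R)<k/3$ and $t_L,t_R<k/2$ | $t_L,t_R<k$ or $\min(t_L,t_R)<k/3$ |

Their proof uses different tools for different parts of the table. This suggests a question:

> *How few arguments suffice to prove the whole table?*

**Our Contribution.** We state each column as one theorem and prove it directly. As in [2], the protocols tolerate an adaptive adversary, while the impossibility results hold for a static adversary and for a simplified problem whose inputs are single favorites. The proof is simpler in three places.

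- *Impossibility.* The proof in [2] has three separate constructions on four or six parties, and a simulation lemma to reach larger $k$. We use one construction, which works for all $k\ge2$ at once. Each bound follows by choosing its sets.
- *Feasibility without signatures.* The proof in [2] invokes the broadcast theorem of Fitzi and Maurer for general adversary structures [5]. We let a side with fewer than $k/3$ corruptions run an ordinary threshold protocol while the other side listens.
- *Feasibility with signatures.* The proof in [2] simulates the missing channels. When a whole side may be corrupted, it introduces a network with omissions, builds agreement and broadcast for that network, and designs a separate matching protocol on top. We need none of these steps. We flood signed lists over the existing channels and finish with at most one vote.

**Related work.** The closest work is [2], which contains the only earlier proof we know of. From it we keep the simplified problem, the plan of running Gale–Shapley on agreed lists, the majority relay, and the idea of forcing two honest parties to choose the same partner. Our final vote adapts the last round of its omission-tolerant agreement protocol.

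The remaining techniques are classical, and we prove the versions we need. Wiring copies of the parties into a larger system is the method of Fischer, Lynch and Merritt [4], which [2] also uses. Section 4 uses the phase-king protocol of Berman, Garay and Perry [1], with listeners added. Section 5 uses the signature chains of Lamport, Shostak and Pease [7] and Dolev and Strong [3]. That such chains work whenever the honest parties induce a connected graph was already observed in [7]. Agreement in bipartite networks is studied in [8].

## 2 Preliminaries

**Standard stable matching.** There are $n=2k$ parties, divided into *sides* $L$ and $R$ of size $k$. We write $S'$ for the side opposite to $S$. Throughout, $k\ge2$; if $k=1$, the two parties can simply output each other.

The input of party $p$ is a *list* $\pi_p$, which is a strict ranking of the whole opposite side. Any partner is preferred to none. A *profile* assigns a list to every party. A matching is *stable* if no two parties on opposite sides prefer each other to their partners.

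**Theorem 1** (Gale and Shapley [6]). *There is a deterministic algorithm $\mathsf{GS}$ that maps every profile to a perfect matching that is stable for it.*

**Stable matching in a network.** Communication proceeds in synchronous rounds, and the receiver of a message knows which neighbor sent it. Parties on opposite sides are always neighbors. A side is *linked* if its members are pairwise neighbors, and *unlinked* if no two of them are. In the *fully-connected* network both sides are linked, in the *one-sided* network only $R$ is, and in the *bipartite* network neither is.

**Faults.** Fix integers $0\le t_L,t_R\le k$. A set of parties is *corruptible* if it has at most $t_L$ members in $L$ and at most $t_R$ in $R$. The adversary takes full control of a corruptible set, chosen in advance (*static*) or during the execution (*adaptive*). A party that is never corrupted is *honest*. We will use one counting fact twice.

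> **(Q)** If $t_S<k/3$, any two sets of $k-t_S$ members of $S$ share at least $k-2t_S>t_S$ members, and so share an honest one.

**Definition 1** ($\mathsf{bSM}$ [2]). A protocol solves $\mathsf{bSM}$ if it guarantees the following.

- *Termination:* each honest party outputs a party of the opposite side, or nobody.
- *Symmetry:* if $u,v$ are honest and $u$ outputs $v$, then $v$ outputs $u$.
- *Stability:* no two honest parties on opposite sides prefer each other to their outputs.
- *Non-competition:* no two honest parties output the same party.

**Cryptographic assumptions.** The *unauthenticated* setting has no cryptographic setup. In the *authenticated* setting, each party can sign messages, everyone can verify signatures, and the signatures of honest parties cannot be forged.

**Warm-up solution.** Both of our protocols aim at the following situation.

**Lemma 1.** *Suppose all honest parties hold the same profile, and it contains the true list of every honest party. If each outputs its partner in the matching that $\mathsf{GS}$ returns on this profile, all four properties hold.*

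*Proof.* The outputs come from a single perfect matching, which gives termination, symmetry and non-competition. Two honest parties violating stability would contradict Theorem 1, because their lists in the profile are the true ones. ∎

## 3 Simplified Stable Matching

In *simplified stable matching* ($\mathsf{sSM}$) [2], each input is a single *favorite* on the opposite side. Stability is replaced by the requirement that honest mutual favorites output each other.

A protocol for $\mathsf{bSM}$ solves $\mathsf{sSM}$ when every party ranks its favorite first. Indeed, if one of two honest mutual favorites does not output the other, then by symmetry neither does, which violates stability. It therefore suffices to prove impossibility for $\mathsf{sSM}$, and the next lemma is our only tool for this.

**Lemma 2** (Gluing). *Let $A_1,A_2,B$ be pairwise disjoint sets of parties, with $a_1\in A_1$ and $a_2\in A_2$ on one side and $v\in B$ on the other. Suppose $B$ is corruptible.*

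*(a) Suppose that for $i=1,2$ there is a corruptible set $Z_i$, disjoint from $A_i\cup B$, such that all neighbors of members of $A_i$ lie in $A_i\cup B\cup Z_i$. Then $\mathsf{sSM}$ is unsolvable without signatures.*

*(b) Suppose that $A_1,A_2,B$ partition the parties and are all corruptible. Then $\mathsf{sSM}$ is unsolvable without signatures. If moreover no channel joins $A_1$ to $A_2$, it is also unsolvable with signatures.*

*Proof.* (a) Suppose a protocol exists. Put $Z_0=B$. For $j=0,1,2$, let *layer $j$* be a copy of the network with $Z_j$ deleted. For $i=1,2$, the set $A_i$ occurs in both layer $0$ and layer $i$. Identify these two copies of $A_i$, together with the edges inside them:

$$\text{layer }1\ \overset{A_1}{\longleftrightarrow}\ \text{layer }0\ \overset{A_2}{\longleftrightarrow}\ \text{layer }2 .$$

In the resulting graph, *no node is adjacent to two copies of the same party*. Only an identified node $y\in A_i$ needs checking, and it lies in layers $0$ and $i$ only. A neighbor of $y$ either belongs to $A_i$, so that its copies in these layers coincide, or belongs to $B\cup Z_i$, so that it is missing from one of them.

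Each node can therefore run the code of its party, where a channel to a missing neighbor delivers nothing. Run the whole system. For $i=1,2$, make the copies of $a_i$ and $v$ in layer $i$ mutual favorites. This is possible because $v\in B$ has separate copies in layers $1$ and $2$. All other inputs are arbitrary.

*The nodes of layer $j$ behave as the honest parties of a real execution in which $Z_j$ is corrupted.* To see this, note that a node of layer $j$ is already adjacent, within the layer, to copies of all its neighbors outside $Z_j$. Hence every edge leaving the layer ends at a copy of a member of $Z_j$. A static adversary can simulate all nodes outside the layer and carry these edges over the channels of $Z_j$.

By correctness in layer $1$, $a_1$ outputs $v$. By correctness in layer $2$, $a_2$ outputs $v$. Both of these nodes also belong to layer $0$, where they violate non-competition.

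(b) Apply (a) with $Z_1=A_2$ and $Z_2=A_1$. For the claim about signatures, give every copy of a party that party's keys. If no channel joins $A_1$ to $A_2$, the glued graph is the disjoint union of layers $1$ and $2$. For these two layers, the adversary just stays silent. For layer $0$, it simulates only copies of members of $B$, whose keys it holds. No forgery is needed, so the same contradiction follows. ∎

## 4 Solvability in Unauthenticated Settings

The first column of the table is the following statement.

**Theorem 2.** *Let $k\ge2$. In each of the three synchronous networks, $\mathsf{bSM}$ is solvable without signatures if and only if*

1. *some side $S$ has $t_S<k/3$, and*
2. *every unlinked side $S$ has $t_{S'}<k/2$.*

We treat condition 1 first, and then account for missing channels.

### 4.1 Fully-Connected Network

**Sufficient conditions.** Let $S$ be a linked side with $t:=t_S<k/3$. Call its parties *members*, and fix $t+1$ of them as *kings*. The following protocol is run for all parties $p$ in parallel.

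In each instance, at most one message per sender and round is counted, and members also send to themselves. A missing or malformed list from $p$ or from a king is read as a fixed default list.

> **Protocol $\Pi_{\mathsf{committee}}$ for the list of $p$**
>
> First, $p$ sends $\pi_p$ to all members, and each member takes the list it receives as its *value*. Then there is one phase of three rounds for each king.
>
> 1. Each member sends its value to all members.
> 2. A member that received the same list from at least $k-t$ members sends an *endorsement* of this list to all parties.
> 3. The king sends to all parties a list for which it received endorsements from more than $t$ members, or the default list if there is none. A party that received endorsements of one list from at least $k-t$ members takes that list as its value. Every other party takes the king's list.
>
> Each party enters its final value in its profile as the list of $p$.

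**Lemma 3.** *If some linked side $S$ has $t_S<k/3$, then $\mathsf{bSM}$ is solvable without signatures.*

*Proof.* By (Q), all honest endorsements in a phase are for the same list. Hence only that list can collect more than $t$ endorsements at an honest party.

*A phase with an honest king ends with all honest parties holding the king's list.* Indeed, suppose an honest party receives $k-t$ endorsements of $\sigma$. At least $k-2t>t$ of them come from honest members and also reach the king, so the king sends $\sigma$.

*If all honest members start a phase with $\sigma$, all honest parties end it with $\sigma$.* Indeed, there are at least $k-t$ honest members, and all of them endorse $\sigma$.

Some king is honest, so these two facts show that all honest parties finish with the same value. If $p$ is honest, the second fact shows that this value is $\pi_p$. Now apply Lemma 1. ∎

**Necessary conditions.** The matching bound holds in all three networks.

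**Lemma 4.** *If $t_L,t_R\ge k/3$, then $\mathsf{sSM}$ is unsolvable without signatures.*

*Proof.* Split each side into three parts of size at most $\lceil k/3\rceil$, say $L_1,L_2,L_3$ and $R_1,R_2,R_3$. Since $k\ge2$, we may take $L_1,L_2,R_3$ nonempty. Apply Lemma 2(b) with $A_1=L_1\cup R_1$, $A_2=L_2\cup R_2$ and $B=L_3\cup R_3$. ∎

### 4.2 Bipartite and One-Sided Networks

An unlinked side needs an honest majority opposite it.

**Lemma 5.** *If $S$ is unlinked and $t_{S'}\ge k/2$, then $\mathsf{sSM}$ is unsolvable without signatures.*

*Proof.* Take distinct $a_1,a_2\in S$ and a set $B\subseteq S'$ of size $\lceil k/2\rceil$. Apply Lemma 2(a) with $A_i=\{a_i\}$ and $Z_1=Z_2=S'\setminus B$. ∎

*Proof of Theorem 2.* Lemmas 4 and 5 give necessity. For sufficiency, take a side $S$ with $t_S<k/3$. If $S$ is linked, Lemma 3 applies.

Otherwise $t_{S'}<k/2$, and we replace each round by two. To send a message to $w\in S$, a party $u\in S$ hands it to all of $S'$, who report it to $w$. Then $w$ takes as $u$'s message the one reported by more than $k/2$ parties of $S'$, and nothing if there is none.

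If $u$ is honest, $w$ obtains exactly what $u$ sent. If $u$ is corrupted, $w$ obtains something that $u$ could have sent over a direct channel. So $S$ behaves as a linked side, and Lemma 3 applies again. ∎

## 5 Solvability in Authenticated Settings

Call a side $S$ *exposed* if it is unlinked and $t_{S'}=k$. In other words, the adversary can corrupt all neighbors of its members. The second column of the table reduces to one condition.

**Theorem 3.** *Let $k\ge2$. In each of the three synchronous networks, $\mathsf{bSM}$ is solvable with signatures if and only if every exposed side $S$ has $t_S<k/3$.*

### 5.1 Fully-Connected Network

The following protocol settles the fully-connected case, and we will run it unchanged in the other two networks. A *claim about $p$* is a pair $(p,\sigma)$, where $\sigma$ is a possible list for $p$.

> **Protocol $\Pi_{\mathsf{flood}}$ for party $u$**
>
> 1. In round $0$, accept the claim $(u,\pi_u)$.
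> 2. In round $r=1,\dots,n$, accept each claim $(p,\sigma)$ not yet accepted that arrives signed by at least $r$ distinct parties, including $p$.
> 3. On accepting a claim, sign it. In the next round, send it to all neighbors with your signature and the signatures it arrived with.
>
> After round $n$, form a profile. Give $p$ the list $\sigma$ if $(p,\sigma)$ is the only accepted claim about $p$, and a default list otherwise.

**Lemma 6.** *If the honest parties induce a connected graph, they all obtain the same profile, and it contains their true lists.*

*Proof.* Suppose an honest $u$ accepts a claim about $p$ in round $r\geq 0$. It has not signed this claim before, so it holds signatures of at least $r$ other parties. Thus $r\le n-1$. In round $r+1\le n$, each neighbor of $u$ receives the claim with at least $r+1$ signatures, including that of $p$. Every honest neighbor therefore accepts it, unless it has already done so.

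Hence honest neighbors accept the same claims, and by connectivity so do all honest parties. An honest $p$ accepts no claim about itself other than $(p,\pi_p)$, since any other would have to carry its signature already. ∎

In the fully-connected network, Lemmas 6 and 1 solve $\mathsf{bSM}$ for all $t_L,t_R$.

### 5.2 Bipartite and One-Sided Networks

**Sufficient conditions.** The honest parties can be disconnected only if all of them lie in one exposed side. Then only non-competition is at stake, and one vote protects it.

> **Protocol $\Pi_{\mathsf{vote}}$ for party $u$ on side $S$**
>
> 1. Run $\Pi_{\mathsf{flood}}$, and apply $\mathsf{GS}$ to the profile to obtain a matching $M_u$.
> 2. If $S$ is exposed, sign $(\mathsf{vote},M_u)$ and send it to all of $S'$.
> 3. Forward the votes received in step 2 to all of $S'$.
> 4. If $S$ is exposed and you hold votes for $M_u$ signed by fewer than $k-t_S$ distinct members of $S$, output nobody. Otherwise output your partner in $M_u$.

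**Lemma 7.** *If every exposed side $S$ has $t_S<k/3$, then $\Pi_{\mathsf{vote}}$ solves $\mathsf{bSM}$.*

*Proof.* The protocol ends after $n+2$ rounds. Fix an execution. If all honest parties lie in one side $S$, then $t_{S'}=k$, so $S$ is linked or exposed. This leaves three cases.

*Both sides contain an honest party.* The honest parties induce a connected graph, so Lemma 6 applies and they all compute the same matching. If a side $S$ is exposed, at least $k-t_S$ of its members vote for this matching, and an honest party of $S'$ forwards their votes to all of $S$. So every honest party outputs its partner, and Lemma 1 applies.

*All honest parties lie in a linked side.* They induce a connected graph and need no votes. Lemmas 6 and 1 apply.

*All honest parties lie in an exposed side $S$.* Symmetry and stability are vacuous. Suppose distinct honest parties $u,w$ both output a partner. Each holds at least $k-t_S$ votes for its own matching, so by (Q) some honest party voted for both $M_u$ and $M_w$. An honest party votes only once, so $M_u=M_w$. The two partners therefore differ. ∎

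**Necessary conditions.** We use the gluing lemma once more.

**Lemma 8.** *If $S$ is exposed and $t_S\ge k/3$, then $\mathsf{sSM}$ is unsolvable even with signatures.*

*Proof.* Split $S$ into parts $A_1,A_2,A_3$ of size at most $\lceil k/3\rceil$, with $A_1,A_2$ nonempty. Put $B=A_3\cup S'$. The sets $A_1,A_2,B$ are corruptible, and no channel joins $A_1$ to $A_2$. Apply Lemma 2(b). ∎

**Putting it all together.**

*Proof of Theorem 3.* Lemma 7 gives sufficiency, and Lemma 8 gives necessity. ∎

It remains to read off the table. The fully-connected network has no exposed side. In the one-sided network only $L$ can be exposed, so the condition is "$t_R<k$ or $t_L<k/3$". In the bipartite network the condition is

$$(t_R<k\ \text{ or }\ t_L<k/3)\quad\text{and}\quad(t_L<k\ \text{ or }\ t_R<k/3).$$

This holds if both thresholds are below $k$. If one threshold equals $k$, it holds exactly when the other is below $k/3$. This is the last entry of the table.

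## 6 Conclusion

We recovered the characterization of [2], for all $k\ge2$, from one gluing lemma and two protocols. Without signatures, a side with fewer than $k/3$ corruptions can fix the profile for everyone, provided that its members can communicate reliably. With signatures, honest neighbors always obtain the same profile. The only remaining danger is that the honest parties are cut off from one another by a fully corrupted side, and a vote handles this exactly when their own side has fewer than $k/3$ corruptions.

Our proof concerns solvability only, and we have not tried to minimize communication. The questions raised in [2] about efficiency, asynchrony and stable roommates are not addressed here.
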